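# Generic Identifiability of Deep Conditional Generators through Bottlenecks

Claude

*Autonomous unpublished manuscript*

## Abstract

Many conditional generators alternate nonlinear blocks with layers in which the condition scales and shifts each channel. We determine when unpaired conditional laws generically identify such a network. The blocks are nonparametric, the depth is arbitrary, and the generator is an embedding. The latent has dimension $n\ge2$ and an unknown, possibly dependent density. The condition ranges over a connected open subset of $\mathbb R^k$.

We prove that generic analytic networks are factored **if and only if every modulated layer has width less than $n+k$**. Below this threshold, every smooth network of the same architecture with the same conditional laws and images recovers the latent coordinates and every modulated hidden channel, up to permutations and scalar affine maps. Here "generic" means that one polynomial in finitely many derivatives is nonzero at one point. A scalar condition suffices at width $n$, while no finite label set suffices in this class.

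For general feedforward architectures, a bottleneck condition generically identifies counterfactuals, and a modulated first layer then identifies the factors.

## 1 Introduction

Does conditioning a deep generator determine what its coordinates mean? Consider a model $x=g(z,u)$ with a fixed prior $p(z)$, observed only through the separate laws $p(x\mid u)$. Nothing in the data says which samples at two conditions share a latent value. Any $p$-preserving map, chosen differently for each $u$, can be inserted before $g$ without changing the laws. Identifiability must therefore come from the way $u$ enters the generator.

Fu et al. [1] call this regime *Generating Mechanism Diversity* and ask whether modern conditional generators are provably factored. They prove this for families on noiseless manifolds whose factor response directions do not change with $u$, under further geometric conditions. They leave broader architectures open. Their direction condition typically fails for a single modulated layer $f(\gamma(u)\odot z+\beta(u))$, because the columns of $Df$ turn as $u$ moves. Such layers are a standard way to condition a network [2, 3].

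We make three contributions. In the positive identifiability results, the true model is analytic and generic, the condition is continuous, and the competitor is any smooth model of the same architecture.

***(i) A sharp threshold.*** Deep modulated networks are generically factored exactly when all modulated widths are below $n+k$, and then every layer is factored (Theorem 1). Sufficiency also holds when both models use a standard Gaussian prior. With an unknown prior, finitely many labels never suffice (Proposition 1).

***(ii) General architectures.*** Suppose that no nonparametric block can read the whole latent together with information about the condition. Then the correspondence between conditions is identified. A modulated first layer makes the model factored (Theorem 2).

***(iii) Learning.*** Below the threshold, the conclusion holds for almost every weight vector that defines an embedding with sufficiently large tanh blocks (Corollary 1). For full-dimensional data, it is pointwise Hölder stable in finitely many derivatives of the log-likelihood (Corollary 2).

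## 2 Background and Related Work

**A fixed decoder.** Nonlinear ICA is not identifiable without further structure [4]. Auxiliary variables restore identifiability for conditionally independent sources [5, 6]. Linear latent shifts give affine identifiability with dependent sources [7], and Yi et al. [8] unify many results of this kind. These arguments use a decoder shared by all conditions. With two or more modulated layers, the condition acts both before and after an unknown nonlinear block.

**A varying generator.** Recovering $g_{u'}\circ g_u^{-1}$ is the problem of counterfactual identification. It is impossible for unrestricted generators with multivariate noise [9]. Positive results impose monotone, triangular or optimal-transport structure, or use additional covariates [10–12]. Fu et al. [1] align conditions through the tangent spaces of the supports. Their theorem allows finitely many labels and concerns a different model class, so ours does not contain it.

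**Identifiability of networks.** Piecewise affine decoders with Gaussian mixture priors can be identified from their output law [13, 14]. Results that recover the inner layers of sigmoidal or polynomial networks start from the paired input–output map and a parametric class [15, 16]. Here the inputs are unobserved and the blocks are nonparametric.

**Sources of the method.** At a generic point, two parameterizations of the same data have the same first-order deformations. This principle underlies generic global rigidity [17] and tangential criteria for tensor identifiability [18]. Eliminating unknown functions by differentiation is Abel's method in web geometry [19], and differential constraints on hierarchical functions are studied in [20]. The Gaussian first-layer step in Appendix C.2 adapts the argument of [5, 6].

## 3 When Is a Deep Generator Factored?

Section 3.1 defines the model classes. Section 3.2 gives the threshold, Section 3.3 treats general architectures, and Section 3.4 treats finite label sets.

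### 3.1 Architectures and Generic Models

Throughout, $z\in\mathbb R^n$ with $n\ge2$, and $x\in\mathbb R^{d_x}$ with $d_x\ge n$. The condition ranges over a connected open set $\mathcal U\subseteq\mathbb R^k$, $k\ge1$, which may be arbitrarily small. Smooth means $C^\infty$.

**Definition 1 (Architecture and model).** An *architecture* is a finite sequence of scalar *nodes*, starting with the coordinates of $z$ and $u$. Each later node is one of the following:

- (a) a rational constant, or a sum, product or reciprocal of earlier nodes;
- (b) $\exp(v+c)$ or $\log v+c$, where $v$ is an earlier node and $c$ is a free constant;
- (c) $F(w)$, where $w$ is a tuple of earlier nodes and the *free block* $F$ is an arbitrary smooth function.

Each occurrence of $F$ or $c$ is a separate unknown. A vector block is a list of scalar blocks with the same input, and a block with empty input is a free weight. A designated list of $d_x$ nodes is the output $g(z,u)=g_u(z)$.

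A *model* specifies the blocks, the constants, and a positive smooth density $p$ on a connected open set $\mathcal Z\subseteq\mathbb R^n$. Each block is defined on an open set containing its inputs. All nodes must be defined on $\mathcal Z\times\mathcal U$, and $(z,u)\mapsto(g(z,u),u)$ must be an embedding. The model is *analytic* if its blocks and $p$ are real analytic. We consider only architectures that have a model.

Two models of one architecture are *equivalent* if, for every $u\in\mathcal U$,

$$(g_u)_\#p=(\hat g_u)_\#\hat p,\qquad g_u(\mathcal Z)=\hat g_u(\hat{\mathcal Z}).$$

For proper embeddings, as in [1], the first equality implies the second. Equivalent models have a smooth relabeling $H(z,u)=\hat g_u^{-1}(g_u(z))$. For a node $v$, we write $\hat v$ for the competitor's node evaluated at $(H(z,u),u)$, that is, on the same observation.

Following [1], a model is *factored* if, for every equivalent model, $H$ is independent of $u$ and is a permutation followed by scalar invertible maps.

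**Definition 2 (Generic property).** The *jet* $\theta(z,u)$ of a model lists the point $(z,u)$, the values of the type (b) nodes, the value and all derivatives of each block at its input, and all positive-order derivatives of $\log p$.

A property holds *generically* for an architecture if there is a nonzero polynomial $\Delta$ in finitely many jet coordinates such that every analytic model with $\Delta(\theta(z,u))\ne0$ at some point has the property. The *certificate* $\Delta$ depends only on the architecture, and not on $\mathcal Z$ or $\mathcal U$.

The certificate plays the role of a diversity condition on the true model. The competitor need not be generic or analytic.

### 3.2 Identifiability of Every Layer

A *modulated network* of depth $L\ge1$, with widths $n_1=n$ and $n_2,\dots,n_L\ge n$, is the architecture

$$h_1=z,\qquad y_\ell=\gamma_\ell(u)\odot h_\ell+\beta_\ell(u)\in\mathbb R^{n_\ell},\qquad h_{\ell+1}=f_\ell(y_\ell),\qquad x=h_{L+1}.\tag{1}$$

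All $f_\ell,\gamma_\ell,\beta_\ell$ are free blocks. The gains, meaning the coordinates of $\gamma_\ell$, are required not to vanish.

A model is *factored at every layer* if every equivalent model satisfies

$$\hat h_{\ell,e}=a_{\ell e}\,h_{\ell,\sigma_\ell(e)}+b_{\ell e},\qquad \hat y_{\ell,e}=a'_{\ell e}\,y_{\ell,\sigma_\ell(e)}+b'_{\ell e}\qquad(1\le\ell\le L,\ 1\le e\le n_\ell)\tag{2}$$

on all of $\mathcal Z\times\mathcal U$. Here each $\sigma_\ell$ is a permutation, the coefficients are constants, and $a_{\ell e}a'_{\ell e}\ne0$.

> **Theorem 1 (Width threshold).** For a modulated network of any depth, the following are equivalent:
>
> 1. $n_\ell<n+k$ for every $\ell\le L$.
> 2. Models are generically factored.
> 3. Models are generically factored at every layer.
>
> Statement 1 also implies statement 3 in the *Gaussian variant*, where both priors are fixed to be $\mathcal N(0,I)$ and the jet omits the derivatives of $\log p$.

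**Scope of the assumptions.** The threshold constrains only the widths at which modulation occurs. The output dimension and the internal size of each block are unrestricted. One condition drives all layers, through unknown functions. When every $n_\ell=n$, an arbitrarily short interval of a scalar condition identifies a network of any depth.

The data may be full-dimensional. For proper embeddings, they may also carry independent additive noise with a known, nowhere vanishing characteristic function, since deconvolution recovers the noiseless laws.

**Proof sketch.** An algebraic argument reduces the problem to two models whose Taylor coefficients are each algebraically independent. Every first-order change of the likelihood available to one model is then available to the other.

Changing a block contributes an arbitrary function of that block's input. Abel's elimination shows that the other model can reproduce all these changes only if a single one of its inputs determines that input. Below the threshold, no layer determines another, so the two sets of layers match. Changing one gain or shift then separates the channels.

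At width $n+k$, a layer can store both $z$ and $u$. The next block can then insert a condition-dependent, measure-preserving map. Appendices C.2 and C.3 give the proof.

### 3.3 General Architectures

> **Assumption 1 (Bottleneck).** The input $w$ of each free block either does not depend on $u$, or satisfies
> $$\operatorname{rank}D_{(z,u)}w<n+\operatorname{rank}D_uw.$$
> Each rank is the largest attained over all models and points.

The inequality says that $w$ does not locally determine $z$. The assumption holds for a block with at most $n$ inputs. It also holds for a block that reads $u$ and fewer than $n$ other nodes.

Residual connections, learned linear maps, softmax attention and normalization use only free weights and nodes of types (a) and (b). They may therefore have any width. Examples include conditional coupling flows and attention networks whose tokenwise blocks have at most $n$ inputs.

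An architecture has a *modulated stem* if it begins with

$$y=\gamma(u)\odot z+\beta(u),\qquad h=f(y),$$

with free blocks $\gamma,\beta,f$ and nonvanishing gains, and all other nodes are computed from $(h,u)$ alone.

> **Theorem 2 (Identifiability through bottlenecks).** Under Assumption 1, the following hold generically.
>
> 1. For every equivalent model, $H$ is independent of $u$. Hence all counterfactual maps $g_{u'}\circ g_u^{-1}$ are identified.
> 2. If the architecture has a modulated stem, then $H_e(z)=a_ez_{\sigma(e)}+b_e$ for a permutation $\sigma$ and constants $a_e\ne0$, $b_e$. Hence the model is factored.

The proof is in Appendix C.1.

### 3.4 Finite Label Sets

**Proposition 1 (Finitely many labels do not suffice).** *Replace $\mathcal U$ by a finite set of at least two labels, and leave the prior unknown. Then no model of any modulated network is factored.*

This agrees with the threshold at $k=0$. A first shift can send the labels to disjoint regions, and the next block can treat each label separately (Appendix C.3). The construction uses blocks that need not be injective across conditions, so it does not conflict with finite-label theorems for one injective decoder.

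## 4 Consequences for Learning

The certificate need not be computed for Theorem 1 to apply to ordinary parameterizations. A *tanh block* is an affine map plus a one-hidden-layer tanh network.

**Corollary 1 (Almost every network).** *Fix a modulated network with all $n_\ell<n+k$, and let $\mathcal Z=\mathbb R^n$. Let $f_\ell$, $\beta_\ell$ and $\log\gamma_\ell$ be tanh blocks, and let $p\propto\exp(\psi(z)-|z|^2/2)$ for another tanh block $\psi$. Suppose each has sufficiently many units, depending only on the architecture.*

*Then, outside a Lebesgue-null set, every weight vector that defines a model defines one that is factored at every layer. The same holds in the Gaussian variant. For bounded $\mathcal U$, the weights that define a model contain a nonempty open set.*

The competitors in Corollary 1 remain nonparametric. Exact matching of the conditional laws therefore recovers the factors in this class, without an auxiliary disentanglement objective.

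For approximate matching, define the defect of a relabeling at a point by

$$\mathcal D(H)=\max\Big\{|\partial_{u_i}H_e|,\ \ |\partial_{z_a}\partial_{z_b}H_e|,\ \ |\partial_{z_a}H_e\,\partial_{z_c}H_e|\ (a\ne c)\Big\},$$

with the maximum taken over all indices.

**Corollary 2 (Hölder stability).** *Let $d_x=n$. Consider a modulated network below the threshold, or an architecture with Assumption 1 and a modulated stem. There are integers $q,r\ge1$ and a certificate $\Delta$ such that any two smooth models, equivalent or not, satisfy*

$$|\Delta(\theta)|\,\mathcal D(H)^q\le M\max_{1\le|\alpha|\le r}\Big|\partial^\alpha_{(x,u)}\log\frac{p(x\mid u)}{\hat p(x\mid u)}\Big|$$

*at every $(x,u)$ in both images. Here $H$ is the locally defined relabeling, and $M$ is a continuous function of finitely many jet coordinates of the two models.*

## 5 Conclusion

For generic modulated networks, one inequality decides factoredness: the modulated widths must be smaller than the combined dimension of latent and condition. Below this threshold, unpaired conditional laws determine every modulated channel. For more general architectures, a bottleneck condition generically determines the correspondence between conditions.

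**Limitations and future work.** The positive results assume a known architecture, an embedding generator and a continuous condition. We give no bounds on the order or degree of $\Delta$, or on the exponent $q$. A particular trained or weight-tied network may lie in the exceptional set. Above the threshold, parametric restrictions on the blocks might still give identifiability. Non-injective generators are not covered.

# Appendix

**Roadmap.** Appendix A passes to formal power series. Appendix B proves four lemmas. Appendix C proves the results of the main text.

## A Notation and Formal Setting

### A.1 Formal pairs

Fix an architecture. Order its outputs so that $J=\det D_zx'$, where $x'=(x_1,\dots,x_n)$, is nonzero at some point of some model.

Regard the jet coordinates $\theta$ at a base point $(z_0,u_0)$ as indeterminates. Expand the nodes, in order, as power series in $t=(z-z_0,u-u_0)$, and write $v(0)$ for the base value of $v$. All coefficients lie in an integral domain $A$. It is obtained from $\mathbb Q[\theta]$ by successively inverting the base values of the arguments of reciprocals and logarithms, of the gains, and of $J$. Put

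$$\xi=x'-x'(0),\qquad \eta=u-u_0,\qquad \lambda=\log\frac{p(z)}{p(z_0)},\qquad \Lambda=\lambda-\log\frac{J}{J(0)}.$$

Since $J(0)$ is a unit, $(\xi,\eta)$ are formal coordinates. Write $\Lambda=\sum_{|\alpha|\ge1}\Lambda_\alpha(\xi,\eta)^\alpha$, with $\Lambda_\alpha\in A$. For $d_x=n$, this is the Taylor series of $\log p(x\mid u)$ without its constant term.

A *pair* consists of a field $\Omega\supseteq\mathbb Q$ and homomorphisms $m,\hat m:A\to\Omega$ such that $m(\Lambda_\alpha)=\hat m(\Lambda_\alpha)$ for all $\alpha$. Each node then gives two elements $v,\hat v\in\Omega[[\xi,\eta]]$. The pair is *generic* if both homomorphisms are injective.

Equivalent models give a real pair at every point where $J\ne0$. Indeed, $\hat g(H,u)=g$ and $\hat p(H)|\det D_zH|=p$ imply $\hat J\ne0$ and $p/|J|=\hat p/|\hat J|$. The series $\hat v$ is then the Taylor series of the function $\hat v$ of Section 3.1. In general, the coefficients of $\hat v$ in the coordinates $t$ are values of fixed elements of $A\otimes_{\mathbb Q}A$.

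### A.2 Functions of a tuple

Given a pair, let $K$ be the fraction field of $\Omega[[\xi,\eta]]=\Omega[[t]]$. Vector fields, differential forms and differential operators have coefficients in $K$. An element with zero differential lies in $\Omega$. We write $d_z$ for the differential at fixed $u$, and call a vector field that kills $u$ a *$z$-field*.

For a tuple $w$, define

$$V(w)=\operatorname{span}_K\{dw_a\},\qquad K_w=\{F\in K:dF\in V(w)\}.$$

The subfield $K_w$ contains $\Omega$ and every power series in $w-w(0)$. Choose a maximal subfamily of $w$ with independent differentials. For $F\in K_w$, write $dF=\sum_aF_a\,dw_a$ over that subfamily. Then

$$F_a\in K_w.\tag{3}$$

To see this, wedge the identity $\sum_a dF_a\wedge dw_a=0$ with all but one of the $dw_a$.

A subset of $K$ is *confined* to tuples $w^1,\dots,w^s$ if it lies in $E_1+\dots+E_s$, where each $E_i$ is a finite-dimensional $K_{w^i}$-subspace of $K$. Finite sums of confined sets are confined.

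Applying a fixed differential operator also preserves confinement. Indeed, for a vector field $X$, an element $e\in K$ and $F\in K_w$,

$$X(Fe)=F\,Xe+\sum_aF_a\,(Xw_a)\,e.$$

By (3), this lies in the $K_w$-span of finitely many elements that do not depend on $F$.

Finally, for a tuple $v$ of power series, put

$$S(v)=\{\tau^j:\ j\ge1,\ \tau=\kappa\cdot(v-v(0)),\ \kappa\text{ a vector over }\Omega\}.$$

### A.3 Perturbations

Consider a generic pair. The elements $m(\theta)$ are algebraically independent and $\Omega$ has characteristic zero. Hence a derivation $\delta$ of $\Omega$ can be given arbitrary values on them: complete them to a transcendence basis, then extend through the remaining algebraic extension.

Let $\delta$ act on $K$ coefficientwise in $t$. It commutes with the partial derivatives in $t$. For $F\in K_w$,

$$\delta F-\sum_aF_a\,\delta w_a\in K_w.\tag{4}$$

Indeed, the differential of this element is $\sum_a(\delta F_a\,dw_a-\delta w_a\,dF_a)$, which lies in $V(w)$ by (3). In particular, $\delta w=0$ implies $\delta K_w\subseteq K_w$.

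Let $\varphi$ be a series without constant term in the centered input of a scalar block. To *perturb the block by $\varphi$* means to choose $\delta$ that sends the block's Taylor coefficients to those of $\varphi$ and kills all other jet coordinates. Then $\delta$ kills the base value of every node, so its action on later nodes is given by the ordinary chain rule through the architecture.

We can perturb $\lambda$ in the same way when the prior is unknown. We can also perturb the competitor, with $\delta$ acting coefficientwise in its coordinates $\hat t$.

## B Auxiliary Statements

### B.1 From generic pairs to a certificate

**Lemma 1.** *Suppose $C\in A\otimes A$ vanishes on every generic pair. Then there are $0\ne\Delta\in\mathbb Q[\theta]$, integers $q,r\ge1$, and $Q_\alpha\in A\otimes A$ such that*

$$(\Delta\otimes1)\,C^q=\sum_{1\le|\alpha|\le r}Q_\alpha\,(\Lambda_\alpha\otimes1-1\otimes\Lambda_\alpha).\tag{5}$$

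*Proof.* Let $I$ be the ideal generated by all the differences $\Lambda_\alpha\otimes1-1\otimes\Lambda_\alpha$. Consider the multiplicative set of elements $(a\otimes a')C^q$ with $a,a'\ne0$ and $q\ge0$. If it missed $I$, it would miss some prime ideal containing $I$. The fraction field of the quotient by that prime would give a generic pair with $C\ne0$. Therefore some $(a\otimes a')C^q$ lies in $I$, and we may take $q\ge1$.

It remains to remove $a'$. Let $B\subseteq A$ be the $\mathbb Q$-algebra generated by the $\Lambda_\alpha$, so that $(A\otimes A)/I=A\otimes_BA$. Consider its localization

$$R=\operatorname{Frac}(A)\otimes_BA.$$

Choose a basis of $\operatorname{Frac}(A)$ over $\operatorname{Frac}(B)$. As a module over the second factor, $R$ is then a direct sum of copies of $\operatorname{Frac}(B)\otimes_BA$. Each copy is a localization of the domain $A$, so $R$ is torsion-free. Hence $C^q=0$ in $R$. Clearing denominators in the first factor gives (5). ∎

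### B.2 Separating arbitrary functions

**Lemma 2.** *Let $v$ be a tuple of power series. Let $P$ be either multiplication by a nonzero element of $K$, or an operator $Y+c$ with $c\in K$ and $Y$ a vector field satisfying $Yv\ne0$. If $P\,S(v)$ is confined to $w^1,\dots,w^s$, then $V(v)\subseteq V(w^i)$ for some $i$.*

*Proof.* Suppose not. For each $i$, choose a vector field $X_i$ with $X_iw^i=0$ and $X_iv\ne0$. Since $\Omega$ is infinite, some $\tau=\kappa\cdot(v-v(0))$ has $X_i\tau\ne0$ for all $i$, and also $Y\tau\ne0$ in the second case.

Let $P\,S(v)\subseteq E_1+\dots+E_s$, and let $e_1,\dots,e_N$ span $E_1$ over $K_{w^1}$. The vectors $(X_1^je_1,\dots,X_1^je_N)$, for $0\le j\le N$, are dependent over $K$. Since $X_1$ is $K_{w^1}$-linear, some operator

$$D_1=X_1^{M_1}+\sum_{j<M_1}c_jX_1^j$$

annihilates $E_1$. Then $D_1P\,S(v)$ is confined to $w^2,\dots,w^s$. Repeating gives an operator $D=D_s\cdots D_1P$ that annihilates $S(v)$.

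Let $M$ be the order of $D$. The $M$-fold commutator of $D$ with multiplication by $\tau$ is multiplication by

$$M!\,\rho\prod_i(X_i\tau)^{M_i}\ne0,$$

where $\rho=P(1)$ in the first case and $\rho=Y\tau$ in the second. Applied to $\tau\ne0$, however, this commutator gives a linear combination of the elements $\tau^{M-j}D(\tau^{j+1})=0$. This is a contradiction. ∎

### B.3 Matching block inputs

The *inputs* of an architecture are the inputs of its free blocks, together with $z$ when the prior is unknown. A vector block $h=f(y)$ is a *cut* if the output is computed from $(h,u)$ alone.

**Lemma 3.** *In a generic pair, the following hold.*

1. *If the prior is unknown, then $V(\hat z)\subseteq V(w)$ for some input $w$.*
2. *If $f(y)$ is a cut, then $V(\hat y)\subseteq V(w)$ for some input $w$.*

*Proof.* For a derivation $\delta$ of $\Omega$, put

$$\Lambda^\delta=\sum_\alpha\delta\big(m(\Lambda_\alpha)\big)\,(\xi,\eta)^\alpha.$$

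The chain rule gives $\delta\Lambda=\Lambda^\delta+\delta\xi\cdot\nabla_\xi\Lambda$. Jacobi's formula gives $\delta J/J=\operatorname{div}_\xi\delta\xi$. Hence

$$\Lambda^\delta=\delta\lambda-\operatorname{div}_\xi\delta\xi-\delta\xi\cdot\nabla_\xi\Lambda+\text{const}.\tag{6}$$

For each node $v$, the set of all $\delta v$, as $\delta$ varies, is confined to the inputs. This follows by induction over the nodes:

- For the coordinates of $z$ and $u$, we have $\delta v\in\Omega$.
- For type (a) nodes, use the Leibniz rule.
- For a type (b) node $v$ with argument $v'$, the element $\delta v$ lies in $\Omega v+v\,\delta v'$ or in $\Omega+\delta v'/v'$.
- For type (c) nodes, use (4).

For an unknown prior, $\delta\lambda\in K_z$. For the Gaussian prior, $\delta\lambda$ lies in the $\Omega$-span of the coordinates of $z-z_0$. By (6), the set of all $\Lambda^\delta$ is therefore confined to the inputs.

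Formula (6) also holds for the competitor, with the same left side. Perturbing $\hat\lambda$ by $\varphi\in S(\hat z)$ gives $\Lambda^\delta=\varphi$. Lemma 2 proves part 1.

For part 2, perturb $\hat f_c$ by $\varphi\in S(\hat y)$. Then $\delta\xi=\varphi\,b_c$, where $b_c=\partial\hat x'/\partial\hat h_c$ is the derivative through the later nodes. Thus

$$\Lambda^\delta=-\big(b_c\cdot\nabla_\xi+\operatorname{div}_\xi b_c+b_c\cdot\nabla_\xi\Lambda\big)\varphi+\text{const}.$$

Because the block is a cut, $I_n=\sum_cb_c(\nabla_\xi\hat h_c)^\top$. So the $b_c$ span $K^n$ and $\nabla_\xi\hat y\ne0$. For some $c$ we therefore have $b_c\cdot\nabla_\xi\hat y\ne0$, and Lemma 2 applies. ∎

### B.4 Separating channels

**Lemma 4.** *In a generic pair, let $y=\gamma(u)\odot h+\beta(u)$ be a layer whose free blocks $\gamma,\beta$ are used nowhere else. Suppose the forms $d_zy_c$ are nonzero and pairwise independent.*

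*Let $w$ be a tuple of nodes computed from $(y,u)$, and let $v$ be a tuple of nodes not involving $\gamma,\beta$. Suppose $V(u)$ lies in neither $V(w)$ nor $V(v)$. If*

$$\phi=a\chi+b,\qquad \phi\in K_w,\quad\chi\in K_v,\quad a,b\in K_u,$$

*then $d_z\phi=\kappa\,d_zy_c$ for some channel $c$ and some $\kappa\in K_u$. If $w=y$, then $\phi\in\Omega y_c+\Omega$.*

*Proof.* Write $d\phi=\sum_i\phi_i\,dw_i$ and put $\psi_c=\sum_i\phi_i\,\partial w_i/\partial y_c$. Then $d_z\phi=\sum_c\psi_c\,d_zy_c$.

Fix $c$ and $\varphi\in S(u)$. Perturbing $\beta_c$ by $\varphi$ gives $\delta y_c=\varphi$. Perturbing $(\gamma_c,\beta_c)$ by $(\varphi\gamma_c,\varphi\beta_c)$ gives $\delta y_c=\varphi y_c$. Both perturbations kill $u$, $v$ and the other channels. Applying them to $\phi=a\chi+b$ and using (4), we get

$$\varphi\psi_c,\ \ \varphi y_c\psi_c\ \in\ K_w+aK_v+K_u\chi+K_u.$$

Let $Q$ be a differential operator built from $z$-fields, with $Q1=Q\chi=0$. It is $K_u$-linear. So $Q(\psi_c)S(u)$ and $Q(y_c\psi_c)S(u)$ are confined to $w,v$. Lemma 2 forces

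$$Q(\psi_c)=Q(y_c\psi_c)=0.\tag{7}$$

First take $Q=X$, any $z$-field with $X\chi=0$. Then (7) gives $X\psi_c=0$ and $\psi_c\,Xy_c=0$. If $\psi_c\ne0$, it follows that $d_zy_c$ is a multiple of $d_z\chi$. By pairwise independence, at most one $\psi_c$ is nonzero. If none is, both conclusions are immediate.

Otherwise fix that $c$ and choose a $z$-field $Y$ with $Yy_c=1$. Then $\psi_c=Y\phi=a\,Y\chi$, so $a\ne0$ and $Y\chi\ne0$. The operator $Q=Y\circ\psi_c^{-1}\circ Y$ kills $1$, and $Q\chi=Y(1/a)=0$. With $\rho=Y\psi_c/\psi_c$, equation (7) reads

$$Y\rho=0,\qquad Y(1+y_c\rho)=0.$$

Thus $\rho=0$. The field $Y$ and the fields $X$ span all $z$-fields, so $\psi_c\in K_u$.

If $w=y$, then $d\phi=\psi_c\,dy_c$. By (3), $d\psi_c$ is a multiple of $dy_c$. Since $d_z\psi_c=0$ and $d_zy_c\ne0$, that multiple is zero. Hence both $\psi_c$ and $\phi-\psi_cy_c$ lie in $\Omega$. ∎

## C Proofs

### C.1 Proof of Theorem 2

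Consider a generic pair. The ranks in Assumption 1 equal the corresponding ranks over $K$. Indeed, a minor vanishes in all models exactly when its series over $A$ vanishes, because the finite jets of analytic models on small boxes contain an open set. Since $\dim(V(w)+V(z))=n+\operatorname{rank}D_uw$, every input $w$ satisfies

$$V(z)\subseteq V(w)\quad\Longrightarrow\quad V(z)=V(w).\tag{8}$$

**Alignment.** By Lemma 3, $V(\hat z)\subseteq V(w)$ for some input $w$. Equality of the two series $\Lambda$ gives

$$e^\lambda=\text{const}\cdot e^{\hat\lambda}\det D_z\hat z.$$

Both $e^{\hat\lambda}$ and the coordinates of $\hat z$ lie in $K_w$. By (3) and the Cauchy–Binet formula, $e^\lambda$ lies in the $K_w$-span $E$ of the $n\times n$ minors of $D_zw$.

Perturb $\lambda$ by $\varphi\in S(z)$. This derivation kills every node of the true model, so it preserves $E$ by (4). Hence $e^\lambda S(z)\subseteq E$, and Lemma 2 gives $V(z)\subseteq V(w)$. By (8) and equality of dimensions,

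$$V(\hat z)=V(z).\tag{9}$$

**Factors.** Suppose there is a modulated stem. Its block $h=f(y)$ is a cut, so $V(\hat y)\subseteq V(w)$ for some input $w$.

Genericity of $D\beta$ and $D\hat\beta$ gives $V(y)\not\subseteq V(z)$ and $V(\hat y)\not\subseteq V(\hat z)$. By (9), $w\ne z$. So either $w=y$, or $w$ is computed from $(h,u)$. Each $\phi=\hat y_e\in K_w$ satisfies

$$\phi=\hat\gamma_e\hat z_e+\hat\beta_e,\qquad \hat z_e\in K_z,\qquad d_z\phi\ne0.\tag{10}$$

We claim that $V(u)\not\subseteq V(w)$. For $w=y$, this holds because $D_zy$ is invertible.

Otherwise put $\mu_c=\sum_i\phi_i\,\partial w_i/\partial h_c$. Since $d_z\phi=\sum_c\mu_c\,d_zh_c$, some $\mu_c$ is nonzero. Perturb $f_c$ by elements of $S(y)$. By (4) and (10), $\mu_cS(y)$ is confined to $w,z,u$. The space $V(y)$ lies in neither $V(z)$ nor $V(u)$, so Lemma 2 gives $V(y)\subseteq V(w)$. If $V(w)$ also contained $V(u)$, it would have dimension $n+k$, contrary to (8). This proves the claim.

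Lemma 4, with $v=z$, now gives $d_z\hat z_e=\kappa\,dz_c$ for some $c$ and some $\kappa\in K_u$. By (9) and (3), $\kappa$ also lies in $K_z$. Hence $\kappa\in\Omega$ and $\hat z_e\in\Omega z_c+\Omega$.

**Return to smooth models.** The base values of $\partial_{u_i}H_e$ are elements of $A\otimes A$ that vanish on every generic pair. With a stem, so are the base values of the other expressions in $\mathcal D(H)$. Apply Lemma 1 to each. Let $\Delta$ be the product of the resulting polynomials and the numerator of $J(0)$.

If $\Delta$ is nonzero at one point of an analytic model, it is nonzero on a dense subset of $\mathcal Z\times\mathcal U$. For any equivalent model, (5) makes these expressions vanish on that subset. By continuity they vanish everywhere.

Since $\mathcal U$ is connected, $H$ is independent of $u$. With a stem, $H$ is affine on the connected set $\mathcal Z$. Its invertible linear part has at most one nonzero entry in each row, so it is a scaled permutation. ∎

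### C.2 Proof of Theorem 1: Sufficiency

Assume that all $n_\ell<n+k$, and put $y_0=z$ and $n_0=n$. Steps 1–4 concern a generic pair.

**Step 1: General position.** Both members of the pair satisfy the following.

- **(G1)** Each of the tuples $u,y_0,\dots,y_L$ has independent differentials. None of their spaces $V(\cdot)$ contains another. Also $V(x')\not\subseteq V(y_j)$ for $j<L$.
- **(G2)** Within each layer, the forms $d_zy_{\ell,c}$ are pairwise independent.
- **(G3)** Every first partial derivative of every coordinate of $f_\ell$ is nonzero.

Each assertion amounts to the nonvanishing of certain polynomials in the jets, so it suffices to verify it at one jet.

For (G1), take unit gains and let each $Df_\ell$ copy the first $n$ coordinates. The derivatives $D\beta_\ell$ allow us to prescribe each $D_uy_\ell$ freely. Since $n_\ell-n+1\le k$, we can arrange that

$$dy_\ell=(dz_1+\ell\,du_1,\ dz_2,\dots,dz_n,\ du_2,\dots,du_{n_\ell-n+1})$$

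at the base point. The vector $\partial_{u_1}-j\,\partial_{z_1}$ kills $dy_j$. It does not kill $du$, any other $dy_\ell$, or $dx'$ when $j<L$. The vector $\partial_{z_1}$ kills $du$ but no $dy_\ell$. This proves (G1).

For (G2), the matrix $D_zy_1$ is invertible, and for $\ell\ge2$ the choice of $Df_{\ell-1}$ makes $D_zy_\ell$ arbitrary. Statement (G3) is immediate.

By (G1), implication (8) holds. So (9) holds when the prior is unknown.

**Step 2: Matching layers.** Each $f_\ell$ is a cut. Lemma 3 therefore gives $V(\hat y_\ell)\subseteq V(y_{\pi(\ell)})$ for some $\pi(\ell)\in\{1,\dots,L\}$. The input $u$ is excluded by (G1) for the competitor. The input $z$, when present, is excluded by (G1) and (9).

Exchanging the two models gives a map $\pi'$ in the opposite direction. By (G1), $\pi'\pi$ is the identity. Thus $\pi$ is a permutation and $V(\hat y_\ell)=V(y_{\pi(\ell)})$. Since $V(x')\subseteq V(\hat y_L)$, we have $\pi(L)=L$.

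Suppose $\pi(\ell)=\ell$ for all $\ell\ge j$, where $j\ge2$, and put $i=\pi(j-1)<j$. In the relation

$$\hat y_{j,e}=\hat\gamma_{j,e}\hat h_{j,e}+\hat\beta_{j,e},$$

the left side lies in $K_{y_j}$ and $\hat h_{j,e}$ lies in $K_{y_i}$. Lemma 4 gives $\hat y_{j,e}\in\Omega y_{j,c}+\Omega$ for some $c$. The coefficient of $y_{j,c}$ is nonzero by (G1). Consequently

$$\hat h_{j,e}=a\,h_{j,c}+b,\qquad a,b\in K_u,\quad a\ne0.\tag{11}$$

If $i<j-1$, solve (11) for $h_{j,c}\in K_{y_{j-1}}$ and apply Lemma 4 at layer $j-1$. Then $f_{j-1,c}(y_{j-1})$ depends on only one channel, contradicting (G1) and (G3). So $\pi(j-1)=j-1$.

By downward induction, $\pi$ is the identity and (11) holds for all $j\ge2$.

**Step 3: The coefficients in (11) are constant.** Write $y=y_{j-1}$, and perturb $f_{j-1,c}$ by $\varphi\in S(y)$. This kills $y$ and $u$, so (11) gives

$$a\varphi\in K_y+K_uh_{j,c}+K_u.$$

Apply any vector field $X$ with $Xy=0$. Then $(Xa)S(y)$ is confined to $u$, and Lemma 2 with (G1) gives $Xa=0$. Hence $a\in K_y\cap K_u$. By (11), the same holds for $b$.

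Lemma 4, with $\chi=0$ and $v=z$, shows that each element of $K_y\cap K_u$ is affine in one channel of $y$. Its $z$-differential is zero, so it is constant. Thus $a,b\in\Omega$.

**Step 4: The first layer.** Suppose first that the prior is unknown. By (9), Lemma 4 applies with $w=y_1$ and $v=z$, and gives $\hat y_{1,e}\in\Omega y_{1,c}+\Omega$. Then $\hat z_e=az_c+b$ with $a,b\in K_u$, and (9) makes $a$ and $b$ constant.

In the Gaussian variant, use the coordinates $(y,u)$ with $y=y_1$, and omit the layer index. By Step 2, $\phi_e=\hat y_e$ is a series in $y-y(0)$ alone. Equality of the series $\Lambda$ gives

$$|\hat z|^2-|z|^2=2\log\Big(\det D_y\phi\cdot\frac{\prod_c\gamma_c}{\prod_e\hat\gamma_e}\Big)+\text{const}\ \in\ K_y+K_u,\tag{12}$$

where logarithms are normalized at the base point.

Substitute $\hat z_e=(\phi_e-\hat\beta_e)/\hat\gamma_e$. Let $D$ be $\partial_{y_a}\partial_{y_b}$ with $a\ne b$, or $\partial_{y_a}^3$. These operators kill $|z|^2$ and $K_u$, so

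$$\sum_e\Big(\hat\gamma_e^{-2}\,D(\phi_e^2)-2\hat\beta_e\hat\gamma_e^{-2}\,D\phi_e\Big)\in K_y.$$

By genericity, the $2n+1$ series $1$, $\hat\gamma_e^{-2}$ and $\hat\beta_e\hat\gamma_e^{-2}$ in $\eta$ are linearly independent over $\Omega$. Comparing coefficients in $y-y(0)$ gives $D\phi_e=D(\phi_e^2)=0$.

The mixed derivatives give $\partial_a\phi_e\,\partial_b\phi_e=0$, so $\phi_e$ depends on one channel $\sigma(e)$. The map $\sigma$ is a permutation by (G1). The third derivatives give $\phi_e'\phi_e''=0$, so $\phi_e$ is affine.

Thus $\hat z_e=a_ez_{\sigma(e)}+b_e$ with $a_e,b_e\in K_u$, and the right side of (12) lies in $K_u$. This forces $a_e^2=1$ and $b_e=0$.

In both variants, we have shown that for each $(\ell,e)$ there is a channel $c$ with

$$\hat y_{\ell,e}\in\Omega y_{\ell,c}+\Omega,\qquad \hat h_{\ell,e}\in\Omega h_{\ell,c}+\Omega.\tag{13}$$

**Step 5: The certificate.** Fix $(\ell,e)$. Let $\mathcal C_c$ be the following condition at the base point: the vectors $(D\hat v,D^2\hat v)$ and $(Dv,D^2v)$ are linearly dependent, both for $(\hat v,v)=(\hat y_{\ell,e},y_{\ell,c})$ and for $(\hat v,v)=(\hat h_{\ell,e},h_{\ell,c})$.

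This condition is the vanishing of finitely many minors in $A\otimes A$. The condition that some $\mathcal C_c$ holds is therefore the vanishing of finitely many products of minors. By (13), Lemma 1 applies to each product. Let $\Delta$ be the product of the resulting polynomials over all $(\ell,e)$, of $J(0)$, and of polynomials witnessing (G1)–(G3) at the base point.

Take an analytic model with $\Delta\not\equiv0$, and any equivalent smooth model. At each point of the dense open set $O=\{\Delta\ne0\}$, some $\mathcal C_c$ holds. The subsets of $O$ on which the individual conditions hold are relatively closed and finite in number. Their interiors therefore have dense union.

On such an interior $Dv\ne0$, so $D\hat v=\kappa Dv$ and $D^2\hat v=\kappa D^2v$ for a smooth function $\kappa$. Differentiating the first identity and subtracting the second gives $D\kappa=0$. So (13) holds locally, with real coefficients, on a dense open set.

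**Step 6: Globalization.** Let $W$ be a finite-dimensional space of analytic functions on a connected open set. We claim that a smooth function $F$ belongs to $W$ if it locally belongs to $W$ on a dense open subset.

Fix any point. For some $s$, the $s$-jet map $j^s_t$ is injective on $W$ for all $t$ near that point. By continuity, $j_t^{s+1}F=j_t^{s+1}w_t$ for a unique $w_t\in W$, which depends smoothly on $t$. Differentiating the equality of $s$-jets gives $j^s_t(\partial_tw_t)=0$. So $w_t$ is locally constant, and $F$ locally belongs to $W$ everywhere. Analyticity and connectedness prove the claim.

Apply the claim to $W=\operatorname{span}(1,y_\ell)$ and $W=\operatorname{span}(1,h_\ell)$. It shows that $\hat y_{\ell,e}$ and $\hat h_{\ell,e}$ are analytic. The identities (13), which hold on some open set, therefore hold everywhere.

It remains to exclude zero coefficients and repeated channels. Suppose a channel of $y_\ell$ occurs with nonzero coefficient in no $\hat y_{\ell,e}$. Then $d\hat h_{\ell+1}$ lies in the span of the differentials of the other channels.

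But $\hat h_{\ell+1}$ is nonconstant, because $\hat g_u$ is injective. So one of its coordinates is a nonconstant affine function of a coordinate of $h_{\ell+1}$. For $\ell<L$ this follows from (13), and for $\ell=L$ from $\hat x=x$. This contradicts (G1) and (G3) on $O$.

Hence all $n_\ell$ channels occur. Each of the $n_\ell$ competing channels uses at most one, so $e\mapsto c$ is a permutation and all $a'_{\ell e}\ne0$. By (G2), $d_z\hat y_{\ell,e}\ne0$ on $O$, so $a_{\ell e}\ne0$ as well. This proves (2).

Thus statement 1 implies statement 3. Taking $\ell=1$ in (2) shows that statement 3 implies statement 2. ∎

### C.3 Proof of Theorem 1: Necessity, and Proof of Proposition 1

Choose a nonzero, compactly supported smooth function $\psi$ on $\mathcal Z$. The vector field $p^{-1}(\partial_2\psi,-\partial_1\psi,0,\dots,0)$ has a nontrivial flow $R^s$ that preserves $p$.

**Necessity.** Suppose $n_\ell\ge n+k$, and let $\Delta$ be any nonzero polynomial. As in Step 1 above, $Dy_\ell$ is injective for generic jets. Choose a finite real jet at which $Dy_\ell$ is injective and at which $\Delta$, $J$ and the gains are nonzero. Realize it by polynomial blocks and a polynomial log-density. On a sufficiently small box $\mathcal Z\times\mathcal U$, this gives an analytic model in which $y_\ell$ is an embedding.

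Put $R_u=R^{s(u)}$ for a nonzero bump function $s$ on $\mathcal U$. The formula

$$\Psi(y_\ell(z,u))=h_{\ell+1}(R_uz,u)-h_{\ell+1}(z,u)$$

defines a smooth, compactly supported function on an embedded submanifold. Extend it smoothly to $\mathbb R^{n_\ell}$. Replace $f_\ell$ by $f_\ell+\Psi$ and keep everything else.

Then $\hat g_u=g_u\circ R_u$. The two models are equivalent, but $H(\cdot,u)=R_u^{-1}$ depends on $u$. So no $\Delta$ certifies factoredness, and statement 2 implies statement 1. ∎

**Proposition 1.** Let $T$ be the coordinatewise map $\tanh$. Put $\hat{\mathcal Z}=T(\mathcal Z)$ and $\hat p=T_\#p$. Take $\hat\gamma_1=1$, and choose shifts $\hat\beta_1(u)$ for which the cubes $(-1,1)^n+\hat\beta_1(u)$ are disjoint. Choose maps $R_u=R^{s(u)}$ that are not all equal, and define

$$\hat f_1\big(Tz+\hat\beta_1(u)\big)=h_2(R_uz,u).$$

This is a smooth block on a union of disjoint open sets. Keep all later layers. Then $\hat g_u\circ T=g_u\circ R_u$. The models are equivalent, and $H(\cdot,u)=T\circ R_u^{-1}$ depends on $u$. ∎

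### C.4 Proofs of the Corollaries

**Corollary 1.** Let the certificate $\Delta$ involve derivatives of order at most $r$, and fix $(z_0,u_0)$. Then $\Delta(\theta(z_0,u_0))$ is an analytic function on the whole weight space. Its zero set is null unless it vanishes identically.

Choose $b$ with $\tanh^{(j)}(b)\ne0$ for $0\le j\le r$. At any point $w_0$, the $r$-jets of the functions $\tanh(a\cdot(w-w_0)+b)$ span the space of all $r$-jets. Indeed, a linear functional annihilating them gives a polynomial identity

$$\sum_{|\alpha|\le r}c_\alpha\tanh^{(|\alpha|)}(b)\,a^\alpha=0$$

in $a$, so all $c_\alpha$ vanish.

With sufficiently many units, a tanh block therefore realizes any $r$-jet at any point. Choose a jet at which $\Delta\ne0$, whose gains are positive and whose base point lies in $\mathbb R^n\times\mathcal U$. This is possible because these restrictions define a nonempty open set of jets. Take that base point as $(z_0,u_0)$, and realize the jet by choosing the blocks in order. The analytic function above is then not identically zero, and Theorem 1 applies outside its zero set.

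For the last claim, start with unit gains, zero shifts, zero tanh output weights, and linear blocks that copy the first $n$ coordinates. If $\mathcal U$ is bounded, all nearby weights satisfy $\|D_zx'-I\|\le1/2$ on $\mathbb R^n\times\mathcal U$. Then $(z,u)\mapsto(x',u)$ is a diffeomorphism, so these weights define a model. ∎

**Corollary 2.** By Appendices C.1 and C.2, each expression $C$ in $\mathcal D(H)$ vanishes on all generic pairs. Multiplying the finitely many identities (5) by suitable factors gives them a common certificate $\Delta$ and common integers $q,r$.

These identities hold in $A\otimes A$, so they can be evaluated at the jets of any two models. For $d_x=n$, the value of $\Lambda_\alpha$ is $\partial^\alpha\log p(x\mid u)/\alpha!$. Taking absolute values proves the bound, with $M$ the sum of all the $|Q_\alpha|$. ∎
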